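\documentclass{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage[utf8]{inputenc}

\def\Z{\mathbf{Z}}

\begin{document}

\title{A Short Proof of the $1/2$-Approximation for\\
  Totally Uniform Two-Commodity Splittable Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Two-Commodity Splittable Flow}
\institute{}
\maketitle

\begin{abstract}
  Two commodities are to be sent through an undirected capacitated
  graph, commodity $i$ in $k_i$ chunks that each follow one path. All
  chunks have the same size, which is to be maximized. Eisenschmidt and
  Haus obtained a polynomial time $1/2$-approximation from a cut bound
  and Hu's two-commodity flow theorem. We give a proof that needs
  neither: route each commodity as if the other were absent, and halve
  the chunk size. The only tool is the computation of an integral
  maximum flow of one commodity. For splittable flows with unrestricted
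  chunk sizes, the same idea extends their $1/4$-approximation of the
  maximum concurrent flow from the demand ratio $k_1/k_2$ to all
  positive demands.
  \keywords{splittable flow \and two-commodity flow \and approximation algorithm}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study the two-commodity case of the $k$-splittable flow problem of
Baier, K\"ohler and Skutella~\cite{bks}, in which the number of paths
available to each commodity is limited.

Throughout, $G=(V,E)$ is an undirected graph with capacities
$u_e\in\Z_{\geq0}$. Commodity $i\in\{1,2\}$ has a source $s_i$ and a
sink $t_i\neq s_i$ in the same component of $G$, and $k_1,k_2$ are
nonnegative integers, not both zero. Paths are simple. A family of paths
may contain repetitions, and is stored by listing its distinct members
with their multiplicities. All numbers, including $k_1$ and $k_2$, may
be encoded in binary.

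\begin{definition}[splittable flow]
  A \emph{$(k_1,k_2)$-splittable flow} consists, for $i=1,2$, of a
  family of $k_i$ paths from $s_i$ to $t_i$, each with a nonnegative
  \emph{chunk size}. For every edge $e$, the chunk sizes of all paths
  through $e$ must add up to at most $u_e$. The \emph{value} $F_i$ of
  commodity $i$ is the sum of its $k_i$ chunk sizes.
\end{definition}

\begin{definition}[uniformity]
  Such a flow is \emph{bi-uniform} if the chunk size depends only on the
  commodity, and \emph{totally uniform} if all $k_1+k_2$ paths have one
  common chunk size $x$.
\end{definition}

The totally uniform problem is to maximize $x$, or equivalently the
total value $(k_1+k_2)x$. For one commodity it was solved in polynomial
time by Baier et al.~\cite{bks}. For two commodities, Eisenschmidt and
Haus showed that every approximation factor above $1/2$ is NP-hard to
achieve~\cite[Corollary~1]{eh}. Their main
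theorem~\cite[Theorem~1]{eh} is that the factor $1/2$ can be achieved in
polynomial time.

Their proof is the only one we know of. It introduces a cut bound
$c_{k_1,k_2}(G)$ through a packing problem, and computes it by applying
the algorithm and the min-max theorem of~\cite{bks} to four types of
cuts. Hu's theorem~\cite{hu}, in its algorithmic form, then supplies a
half-integral two-commodity flow for suitably rounded capacities. This
flow is decomposed into $2k_1+2k_2$ paths, of which half are discarded.

We show in Section~\ref{sec:uniform} that the two commodities need not
be coordinated at all: each can simply be given half of every edge. This
removes the cut bound, its computation, and Hu's theorem from the proof.
The device itself is old. Superposing $r$ single-commodity flows scaled
by $1/r$ is the usual first estimate for fractional concurrent flow; see
Garg and K\"onemann~\cite{gk} or Madry~\cite[Section~5]{madry}. Our
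contribution is the observation that it already attains the best
possible factor here.

Section~\ref{sec:nonuniform}, which is not needed for the main theorem,
recovers and extends the results of~\cite{eh} on concurrent flow. The
separate results of~\cite[Lemmas~2 and~3]{eh}, on flows that attain the
cut bound and on exact solutions for even $k_i$ under a cut condition,
are neither used nor reproved.

\section{Totally uniform splittable flows}
\label{sec:uniform}

We use the integral maximum flow theorem in the following form.

\begin{proposition}[\cite{ff,ek}]\label{prop:flow}
  Let $w\in\Z_{\geq0}^E$, distinct $s,t\in V$, and $k\in\Z_{\geq0}$ be
  given. In polynomial time one can find a family of $k$ paths from $s$
  to $t$ that uses each edge $e$ at most $w_e$ times, or determine that
  there is no such family.
\end{proposition}

This amounts to one maximum flow computation, followed by a
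decomposition of the flow into at most $|E|$ distinct paths with
integral multiplicities.

We relax the totally uniform problem by imposing the capacities on each
commodity separately.

\begin{definition}[admissible size]
  A number $x>0$ is \emph{admissible} if there are families
  $\mathcal P_i$ of $k_i$ paths from $s_i$ to $t_i$, for $i=1,2$, such
  that
  \begin{equation}\label{eq:admissible}
    x\,n_i(e)\leq u_e\qquad\text{for all $e\in E$ and $i\in\{1,2\}$},
  \end{equation}
  where $n_i(e)$ is the number of paths of $\mathcal P_i$ through $e$.
\end{definition}

The next lemma is in substance the single-commodity result
of~\cite{bks}. We include a direct proof.

\begin{lemma}\label{lem:search}
  In polynomial time one can either find a largest admissible number
  $\hat x$, together with corresponding families
  $\mathcal P_1,\mathcal P_2$, or determine that no number is
  admissible.
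\end{lemma}

\begin{proof}
  Condition~\eqref{eq:admissible} is equivalent to
  $n_i(e)\leq\lfloor u_e/x\rfloor$. Hence two applications of
  Proposition~\ref{prop:flow} test a given rational $x$ and provide the
  paths.

  If $x$ is admissible, the same paths show that
  \[
    x'=\min\{u_e/n_i(e)\;:\;e\in E,\ i\in\{1,2\},\ n_i(e)>0\}\geq x
  \]
  is admissible. So we need only consider the numbers $u_e/j$ with
  $u_e>0$ and $j\in\{1,\dots,K\}$, where $K=\max\{k_1,k_2\}$. Every
  positive number below an admissible one is admissible. Thus, for each
  $e$, binary search finds the least $j$ for which $u_e/j$ is
  admissible, if there is one. The largest number so found is $\hat x$;
  if none is found, no number is admissible. This takes
  $O(|E|\log(K+1))$ tests.
\qed\end{proof}

\begin{theorem}[Eisenschmidt and Haus]\label{thm:main}
  For every undirected graph with nonnegative integral capacities, a
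  totally uniform $(k_1,k_2)$-splittable flow of at least half the
  maximum value of such a flow can be computed in polynomial time.
\end{theorem}

\begin{proof}
  A totally uniform flow with chunk size $x>0$ satisfies
  $x\,(n_1(e)+n_2(e))\leq u_e$ on every edge, so $x$ is admissible. If no
  number is admissible, the zero flow is therefore optimal. Otherwise
  the optimal chunk size is at most the number $\hat x$ of
  Lemma~\ref{lem:search}. Give every path of $\mathcal P_1$ and
  $\mathcal P_2$ the chunk size $\hat x/2$. By~\eqref{eq:admissible},
  edge $e$ then carries
  \[
    \frac{\hat x}{2}\,n_1(e)+\frac{\hat x}{2}\,n_2(e)
    \leq\frac{u_e}{2}+\frac{u_e}{2}=u_e .
  \]
  So this is a totally uniform $(k_1,k_2)$-splittable flow, and its
  chunk size is at least half the optimum.
\qed\end{proof}

\begin{remark}
  The flow just constructed is never worse than that of~\cite{eh}. The
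  latter has chunk size $c/2$, where $c=c_{k_1,k_2}(G)$. When $c>0$, it
  is the largest number such that, for the capacities
  $\lfloor u_e/c\rfloor$, every cut has capacity at least the sum of the
  $k_i$ over the commodities it separates. In particular every
  $s_i$--$t_i$-cut then has capacity at least $k_i$. By the max-flow
  min-cut theorem $c$ is admissible, and so $\hat x\geq c$.
\end{remark}

\begin{remark}
  Proposition~\ref{prop:flow} also holds for directed graphs, and hence
  so does Theorem~\ref{thm:main}, provided each $t_i$ is reachable from
  $s_i$. For $r$ commodities the same proof, with chunk size $\hat x/r$,
  gives the factor $1/r$.
\end{remark}

\section{Approximating bi-uniform and nonuniform flows}
\label{sec:nonuniform}

We now allow different chunk sizes, and assume $k_1,k_2\geq1$. For
demands $d_1,d_2>0$, the \emph{concurrent value} of a flow is
$\min\{F_1/d_1,F_2/d_2\}$. That uniformity within each commodity costs
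at most a factor of two is due to Baier et
al.~\cite[Theorem~13]{bks}. We state and prove this in the form we need.

\begin{lemma}\label{lem:chop}
  If there is a $(k_1,k_2)$-splittable flow with values $F_1,F_2$, then
  there is a bi-uniform one with chunk sizes $x_i=F_i/(2k_i)$.
\end{lemma}

\begin{proof}
  A commodity with $F_i=0$ needs no change. Otherwise let
  $f_1,\dots,f_{k_i}$ be its chunk sizes, and replace its $j$-th path by
  $\lfloor f_j/x_i\rfloor$ copies with chunk size $x_i$. This increases
  the flow on no edge. There are at least $F_i/x_i-k_i=k_i$ copies in
  all, and we keep $k_i$ of them.
\qed\end{proof}

The resulting flow has half the original concurrent value. If
$d_1/d_2=k_1/k_2$, lowering both chunk sizes to $\min\{x_1,x_2\}$ does
not change this value. For that ratio, an optimal totally uniform flow
therefore attains at least half the maximum concurrent value, which
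is~\cite[Theorem~2]{eh}. To obtain an algorithm we do not need any
assumption on the ratio.

\begin{theorem}\label{thm:both}
  Let $k_1,k_2\geq1$. In polynomial time one can compute a bi-uniform
  $(k_1,k_2)$-splittable flow in which each commodity has
  \begin{itemize}
  \item at least $1/2$ of its value in any bi-uniform
    $(k_1,k_2)$-splittable flow, and
  \item at least $1/4$ of its value in any $(k_1,k_2)$-splittable flow.
  \end{itemize}
\end{theorem}

\begin{proof}
  Apply Lemma~\ref{lem:search} with the parameters $(k_1,0)$ and
  $(0,k_2)$. This gives the largest chunk size $\hat x_i$ with which
  commodity $i$ alone can be routed uniformly on $k_i$ paths, together
  with such paths. (If no size is admissible, take $\hat x_i=0$ and
  arbitrary paths.) Use these paths with chunk size $\hat x_i/2$. Each
  commodity occupies at most half of every edge, so the flow is
  feasible, and commodity $i$ has value $k_i\hat x_i/2$.

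  In any bi-uniform flow, commodity $i$ has chunk size at most
  $\hat x_i$, and hence value at most $k_i\hat x_i$. By
  Lemma~\ref{lem:chop}, its value in any $(k_1,k_2)$-splittable flow is
  then at most $2k_i\hat x_i$.
\qed\end{proof}

Since these bounds hold for each commodity separately, they carry over
to the following objectives. The first statement was proved
in~\cite[Corollary~2]{eh} for $d_1/d_2=k_1/k_2$.

\begin{corollary}
  Let $k_1,k_2\geq1$. For all demands $d_1,d_2>0$, the maximum
  concurrent $(k_1,k_2)$-splittable flow problem has a polynomial time
  $1/4$-approximation. The problem of maximizing the sum of the two
  chunk sizes of a bi-uniform $(k_1,k_2)$-splittable flow has a
  polynomial time $1/2$-approximation.
\end{corollary}

\end{document}
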